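# Relaxations for Optimal Classification Trees: A Sharp Worst-Case Size Threshold for Linear and Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a convex relaxation must be to give a useful bound on the accuracy of classification trees of depth $d$, with $F$ binary features and two classes. Dynamic programming gives an exact linear program with $O(F/d)^d$ inequalities. We prove that in the worst case nothing substantially smaller is useful, even if semidefinite constraints are allowed. For every $\varepsilon\in(0,1/4)$ and all $F\ge C_\varepsilon d$, we construct a dataset with $O_\varepsilon(2^d d\log (F/d))$ datapoints that has the following property. For each semidefinite relaxation of order at most $(F/d)^{(1-\varepsilon)d}$, there is a subset of the data on which every tree has accuracy at most $1/2+\varepsilon$, while the bound from the relaxation exceeds $1-\varepsilon$. The relaxation may depend arbitrarily on the dataset, but it is fixed before the subset is chosen. No complexity assumption is used. The main tool is a decomposition theorem for semidefinite factorizations. It also determines the positive semidefinite rank of the pattern matrices of any fixed nonnegative function up to logarithmic factors.

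## 1. Introduction

### 1.1. Motivation & Related Work

An optimal classification tree is a tree of given depth that classifies as many training points as possible. Mixed-integer programming (MIP) proves optimality by means of upper bounds from convex relaxations. A good relaxation should be small, and its bound should be close to the true optimum. This paper determines how far these two requirements can be met together.

**Compact Formulations.** Bertsimas and Dunn (2017) and Verwer and Zhang (2019) gave MIP formulations whose size is polynomial in that of the tree and the data. Aghaei, Gómez and Vayanos (2020) obtained a stronger relaxation by treating each datapoint as a unit of flow. They also began the polyhedral study of the problem, with a family of facets and a family of cuts that couple several datapoints. Alston, Validi and Hicks (2022) gave further formulations based on flows and cuts.

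**Exact Formulations.** Optimal trees can be computed by dynamic programming over conjunctions of at most $d$ tests, see Nijssen and Fromont (2010). Such recursions translate into exact linear programs (LPs), see Martin, Rardin and Campbell (1990). Tu and Fan (2026) develop a perfect formulation for classification trees. These LPs have no gap, but their size is exponential in the depth, with a base that grows with the number of features.

**Lower Bounds on Formulations.** Yannakakis (1991) related the size of LP formulations to matrix factorizations. Fiorini et al. (2015) and Gouveia, Parrilo and Thomas (2013) extended this to semidefinite programs (SDPs). Lower bounds for approximating constraint satisfaction problems are due to Chan et al. (2016) and Kothari, Meka and Raghavendra (2017) for LPs, and to Lee, Raghavendra and Steurer (2015) for SDPs. Kothari and Lin (2026) recently obtained exponential bounds for SDPs. For decision trees, Koch, Strassle and Tan (2023) prove lower bounds on running time under complexity assumptions.

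**Discussion & Motivation.** It is natural to expect a gradual trade-off between the compact and the exact formulations. More facets, a few levels of a hierarchy, or conic constraints might close a good part of the gap at a cost such as $F^{d/2}$. We show that no such trade-off holds in the worst case. This requires the exact leading constant in the exponent, since a lower bound of the form $F^{\Omega(d)}$ would leave these possibilities open.

### 1.2. Proposed Approach & Contributions

*(a)* We prove that SDP relaxations of order $(F/d)^{(1-\varepsilon)d}$ can have bound above $1-\varepsilon$ when the optimal accuracy is at most $1/2+\varepsilon$ (Theorem 1). This holds whenever $F/d$ exceeds a constant depending on $\varepsilon$, for relaxations that know the dataset but not the subset on which accuracy is measured. An LP of size $(F/d)^{(1+\varepsilon)d}$ is exact, so both the exponent and the gap are optimal up to $\varepsilon$.

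*(b)* We deduce the same gap for the ordinary training objective, at fixed depth, for formulation schemes that do not become stronger when datapoints are deleted and whose order is $F^{d-\delta}$ times a polynomial in the number of datapoints (Corollary 1).

*(c)* We prove a decomposition theorem for semidefinite factorizations of pattern matrices (Theorem 2). Up to logarithmic factors, it closes the polynomial gap in the pattern matrix theorem of Lee, Raghavendra and Steurer (Corollary 2).

Section 2 defines relaxations and states the main result. Section 3 proves the decomposition theorem, and Section 4 constructs the datasets. Two proofs are deferred to the appendices.

## 2. Relaxations for Decision Trees

### 2.1. Problem Formulation

A dataset is an indexed family $\{x^i,y^i\}_{i\in\mathcal I}$ with $x^i\in\{0,1\}^F$ and $y^i\in\{0,1\}$. A *tree* has depth at most $d$. It tests one feature at each internal node and predicts a class at each leaf. For a tree $T$, let $g^i(T)=1$ if $T$ classifies datapoint $i$ correctly, and $g^i(T)=0$ otherwise.

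A *relaxation of order $r$* is a set
$$
\mathcal Q=\{g\in\mathbb R^{\mathcal I}:\ \exists v \text{ such that } L(g,v)\succeq0,\ L_0(g,v)=0\}
$$
that contains $g(T)$ for every tree $T$. Here $L$ and $L_0$ are affine maps, and $L$ takes values in the symmetric $r\times r$ matrices. The numbers of equations and auxiliary variables are unrestricted, as are the coefficients. An LP with $r$ inequalities has order $r$. So does a second-order cone program whose cones have total dimension $r$. The branching, labeling and flow variables of a MIP formulation are part of $v$.

For a nonempty set $\mathcal J\subseteq\mathcal I$, define
$$
\operatorname{acc}_{\mathcal J}(T)=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}g^i(T),\qquad
\operatorname{opt}(\mathcal J)=\max_T\operatorname{acc}_{\mathcal J}(T),\qquad
\operatorname{ub}_{\mathcal Q}(\mathcal J)=\sup_{g\in\mathcal Q}\frac1{|\mathcal J|}\sum_{i\in\mathcal J}g^i .
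$$
Predicting the majority class shows that $1/2\le\operatorname{opt}(\mathcal J)\le1$.

Any lower bound on the order must let the objective vary, because for a fixed $\mathcal J$ one inequality already gives the exact bound. We use only the objectives obtained by training on a subset of the data.

**Example 1.** Consider the flow formulation of Aghaei, Gómez and Vayanos (2020) on a dataset that contains a feature and its complement. Give each of these two features weight $1/2$ at every internal node, and each class weight $1/2$ at every leaf. Every datapoint can then send a full unit of flow to the sink. Hence $\operatorname{ub}_{\mathcal Q}(\mathcal J)=1$ for every $\mathcal J$, whatever the labels are. ∎

### 2.2. Size versus Strength

The fractional point in Example 1 is easy to cut off. Our main result says that the underlying weakness remains in every relaxation below a certain size.

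**Theorem 1.** *For every $\varepsilon\in(0,1/4)$ there is a constant $C$ with the following property. For all $d\ge1$ and $F\ge Cd$, there is a two-class dataset with $F$ binary features and at most $C\,2^d d\log(F/d)$ datapoints such that every relaxation $\mathcal Q$ of order at most $(F/d)^{(1-\varepsilon)d}$ has a nonempty set $\mathcal J\subseteq\mathcal I$ with*
$$
\operatorname{opt}(\mathcal J)\le\tfrac12+\varepsilon\qquad\text{and}\qquad\operatorname{ub}_{\mathcal Q}(\mathcal J)>1-\varepsilon .
$$

The proof is in Section 4. The matching upper bound is the standard LP of the dynamic program, which we include in Appendix B.

**Proposition 1.** *If $1\le d\le F$, every two-class dataset has an LP relaxation with at most $(6eF/d)^d$ inequalities that equals $\operatorname{conv}\{g(T)\}$.*

This size is at most $(F/d)^{(1+\varepsilon)d}$ once $F/d\ge(6e)^{1/\varepsilon}$.

The subset $\mathcal J$ can be removed from the statement for the usual formulations. A *scheme* assigns a relaxation to each dataset. Call it *monotone* if, for all $\mathcal J\subseteq\mathcal I$, the relaxation for $\mathcal I$ projects into the relaxation for $\mathcal J$. The flow formulation is monotone, since deleting datapoints only deletes variables and constraints. It remains monotone after applying a given level of the Sherali–Adams or Lasserre hierarchy.

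**Corollary 1.** *Fix $d\ge1$, $\delta>0$, $K>0$ and $\varepsilon\in(0,1/4)$. Consider a monotone scheme of order $O(F^{d-\delta}|\mathcal I|^K)$. For all large $F$, there is a dataset with $F$ features on which the optimal accuracy is at most $1/2+\varepsilon$ and the bound of the scheme exceeds $1-\varepsilon$.*

*Proof.* Apply Theorem 1 with $\min\{\varepsilon,\delta/(2d)\}$ in place of $\varepsilon$. Since $|\mathcal I|=O(\log F)$, the order of the scheme is below $(F/d)^{d-\delta/2}$ for large $F$. By monotonicity, the resulting set $\mathcal J$ is the required dataset. ∎

These are worst-case statements about relaxations, and the constant $C$ is large. They do not bound the running time of branch-and-cut when branching or cuts are chosen using the objective.

### 2.3. From Relaxations to Factorizations

We use the following form of the factorization theorems cited in Section 1.1. We abbreviate "positive semidefinite" to psd.

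**Lemma 1.** *Let $\mathcal Q$ have order $r$ and let $\beta\in\mathbb R$. There are psd matrices $A_T$ and $B_{\mathcal J}$ of a common order at most $r+1$ such that*
$$
\beta-\operatorname{acc}_{\mathcal J}(T)=\operatorname{tr}(A_TB_{\mathcal J})
$$
*for every tree $T$ and every $\mathcal J$ with $\operatorname{ub}_{\mathcal Q}(\mathcal J)\le\beta$.*

*Proof.* For each tree, fix a feasible point $(g(T),v(T))$. Let $\mathcal A$ be the affine hull of these points. On $\mathcal A$ the equations hold, and the range of $L$ lies in the range of $\sum_TL(g(T),v(T))$. Restrict $L$ to this subspace. The barycenter of the chosen points is then strictly feasible.

Suppose $\operatorname{ub}_{\mathcal Q}(\mathcal J)\le\beta$. Strong duality on $\mathcal A$ gives $Y\succeq0$ and $t\ge0$ such that $\beta-|\mathcal J|^{-1}\sum_{i\in\mathcal J}g^i=\operatorname{tr}(L(g,v)Y)+t$ throughout $\mathcal A$. Take $A_T=L(g(T),v(T))\oplus1$ and $B_{\mathcal J}=Y\oplus t$. ∎

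## 3. A Decomposition of Semidefinite Factorizations

Let $\Sigma$ be a set of size $q\ge2$, and let $\varphi:\Sigma^m\to[0,1]$. For pointers $a\in[M]^m$ and a table $\xi\in\Sigma^{m\times M}$, write
$$
\xi[a]=(\xi_{1a_1},\dots,\xi_{ma_m})\in\Sigma^m .
$$
The *pattern matrix* of $\varphi$ has entries $\varphi(\xi[a])$. A *psd factorization of order $r$* consists of $r\times r$ psd matrices $A(a)$ and $B(\xi)$ with $\varphi(\xi[a])=\operatorname{tr}(A(a)B(\xi))$. The least such $r$ is the *psd rank*.

**Theorem 2.** *Suppose the pattern matrix of $\varphi$ has a psd factorization of order at most $r$. Let $1<p\le2$ and put*
$$
\theta=\Big(\frac{q}{(p-1)M}\Big)^{1/p}.
$$
*Then there are maps $\psi_U$, $U\subseteq[m]$, from $\Sigma^m$ to a common Euclidean space, such that $\psi_U(z)$ depends only on $z_U$ and, for all $z$,*
$$
\varphi(z)=\Big\|\sum_{U\subseteq[m]}\psi_U(z)\Big\|^2,\qquad\|\psi_U(z)\|^2\le r\,(q+1)^m\,\theta^{|U|}.
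\tag{1}
$$

For $p$ close to $1$, each coordinate on which a term depends costs a factor of almost $M$. This is the source of the sharp exponent.

The proof removes the rows of $\xi$ one at a time. Each step resembles the bound of Nayak (1999) on quantum random access codes, with the trace of a $p$th power in place of entropy.

### 3.1. Removing One Row

Write $\|X\|_s$ for the Schatten $s$-norm. For a random psd matrix $Z$, put
$$
H(Z)=\mathbb E\operatorname{tr}Z^p-\operatorname{tr}(\mathbb EZ)^p .
$$
This is nonnegative by convexity. We use two published results.

- **Ando (1988).** For psd matrices $X,Y$ and $0<t\le1$, the matrix $X^t-Y^t$ has norm at most that of $|X-Y|^t$, in every unitarily invariant norm.
- **Chen and Tropp (2014).** For $1\le p\le2$, the functional $H$ is subadditive. That is, if $Z$ is a function of independent variables $X$ and $Y$, then $H(Z)\le\mathbb EH(Z\mid X)+\mathbb EH(Z\mid Y)$, where $H(Z\mid X)$ is computed under the conditional law.

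Since $\mathbb EH(Z\mid X)=H(Z)-H(\mathbb E[Z\mid X])$, the second result says that
$$
H(\mathbb E[Z\mid X])+H(\mathbb E[Z\mid Y])\le H(Z).
\tag{2}
$$

**Lemma 2.** *Let $\zeta$ be uniform on $\Sigma^M$, and let $Z=Z(\zeta)$ be psd. For $a\in[M]$ and $z\in\Sigma$, put $G=\mathbb EZ$ and $G_{az}=\mathbb E[Z\mid\zeta_a=z]$. Then*
$$
\sum_{a\in[M]}\sum_{z\in\Sigma}\big\|G_{az}^{1/2}-G^{1/2}\big\|_{2p}^{2p}\le\frac q{p-1}\,\mathbb E\operatorname{tr}Z^p .
$$

*Proof.* For real $x,y\ge0$,
$$
x^p-y^p-py^{p-1}(x-y)\ge(p-1)(x^{p/2}-y^{p/2})^2 .
\tag{3}
$$
Indeed, the difference of the two sides is $(2-p)x^p+2(p-1)(xy)^{p/2}-pxy^{p-1}$. It is nonnegative by the weighted arithmetic–geometric mean inequality.

Apply (3) to an eigenvalue $x$ of $G_{az}$ and an eigenvalue $y$ of $G$. Multiply by the squared inner product of the corresponding vectors in orthonormal eigenbases, and sum over all pairs. This gives
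$$
\operatorname{tr}G_{az}^p-\operatorname{tr}G^p-p\operatorname{tr}\big(G^{p-1}(G_{az}-G)\big)\ge(p-1)\big\|G_{az}^{p/2}-G^{p/2}\big\|_2^2 .
$$
By Ando's inequality with $t=1/p$ and the Schatten $2p$-norm, the right side is at least $(p-1)\|G_{az}^{1/2}-G^{1/2}\|_{2p}^{2p}$. The left side, summed over $z$, equals $qH(\mathbb E[Z\mid\zeta_a])$. Finally, repeated use of (2) gives
$$
\sum_aH(\mathbb E[Z\mid\zeta_a])\le H(Z)\le\mathbb E\operatorname{tr}Z^p .\qquad∎
$$

### 3.2. Proof of Theorem 2

**Normalization.** We first rescale the factorization, in the spirit of Briët, Dadush and Pokutta (2015). Restrict all matrices to the range of $\sum_\xi B(\xi)$. Let $B^*$ maximize the determinant over $\operatorname{conv}\{B(\xi)\}$. After a change of basis in the $B(\xi)$, and the dual change in the $A(a)$, we may assume $B^*=I$.

First-order optimality gives $\operatorname{tr}(B(\xi)-I)\le0$. Also, $\operatorname{tr}(A(a)B^*)$ is an average of values of $\varphi$. Hence
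$$
\operatorname{tr}B(\xi)\le r,\qquad\operatorname{tr}A(a)\le1 .
\tag{4}
$$

**Induction.** Let $\xi$ be uniformly random, with rows $\xi_1,\dots,\xi_m$. Let $e_0$ and $e_z$, $z\in\Sigma$, be the $q+1$ distinct unit coordinate vectors of $\mathbb R^{q+1}$. Put
$$
v(z)=e_0+\sqrt\theta\,e_z,\qquad V_j=v(z_j)\otimes\cdots\otimes v(z_1)\otimes I .
$$
For $j=0,\dots,m$, we construct pointers $a_1,\dots,a_j$ and a psd matrix $\Gamma_j$ that depends only on $\xi_{j+1},\dots,\xi_m$, such that for all $z_1,\dots,z_j$,
$$
\mathbb E\big[B(\xi)\mid\xi_{1a_1}=z_1,\dots,\xi_{ja_j}=z_j,\ \xi_{j+1},\dots,\xi_m\big]=V_j^\top\Gamma_jV_j,
\tag{5}
$$
$$
\Phi_j:=\mathbb E\operatorname{tr}\Gamma_j^p\le r^p(q+1)^{pj}.
\tag{6}
$$
By (4), we can start with $\Gamma_0=B(\xi)$.

Suppose $\Gamma_{j-1}$ is given. For fixed $\xi_{j+1},\dots,\xi_m$, apply Lemma 2 to $\Gamma_{j-1}$ as a function of $\xi_j$. Then average over $\xi_{j+1},\dots,\xi_m$. We obtain a single pointer $a_j$ for which the matrices
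$$
P=G^{1/2},\qquad Q_z=G_{a_jz}^{1/2}-G^{1/2}
$$
satisfy
$$
\mathbb E\sum_{z}\|Q_z\|_{2p}^{2p}\le\frac{q}{(p-1)M}\,\Phi_{j-1}=\theta^p\Phi_{j-1}.
\tag{7}
$$
These matrices are functions of $\xi_{j+1},\dots,\xi_m$.

Let $W$ be the block column consisting of $P$ and the $q$ blocks $\theta^{-1/2}Q_z$. Set $\Gamma_j=WW^\top$. Then
$$
(v(z)\otimes I)^\top\,\Gamma_j\,(v(z)\otimes I)=(P+Q_z)^2=G_{a_jz}.
$$
Averaging identity (5) for $j-1$ over $\xi_j$, conditioned on $\xi_{ja_j}=z_j$, therefore gives (5) for $j$.

The nonzero eigenvalues of $\Gamma_j$ are those of $W^\top W=P^2+\theta^{-1}\sum_zQ_z^2$. By convexity of $\|\cdot\|_p^p$ and by (7),
$$
\Phi_j\le(q+1)^{p-1}\Big(\mathbb E\operatorname{tr}G^p+\theta^{-p}\,\mathbb E\sum_z\|Q_z\|_{2p}^{2p}\Big)\le2(q+1)^{p-1}\Phi_{j-1}.
$$
This proves (6).

**Conclusion.** The matrix $\Gamma_m$ is constant, and by (6) its operator norm is at most $r(q+1)^m$. Put $a=(a_1,\dots,a_m)$. Every table in the conditioning of (5) for $j=m$ has $\xi[a]=z$. Hence
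$$
\varphi(z)=\operatorname{tr}\big(A(a)V_m^\top\Gamma_mV_m\big)=\big\|\Gamma_m^{1/2}V_mA(a)^{1/2}\big\|_2^2 .
$$
Expanding the tensor product gives $V_m=\sum_U\theta^{|U|/2}\,e_{U,z}\otimes I$, where $e_{U,z}$ is a unit coordinate vector determined by $U$ and $z_U$. Define
$$
\psi_U(z)=\theta^{|U|/2}\,\Gamma_m^{1/2}(e_{U,z}\otimes I)A(a)^{1/2},
$$
with the Frobenius norm. Since $\operatorname{tr}A(a)\le1$, both parts of (1) follow. ∎

### 3.3. The Exponent of Pattern Matrices

Let $D(\varphi)$ be the least $D$ such that $\varphi=\|\sum_{|U|\le D}\psi_U\|^2$ for some maps $\psi_U$ depending only on $z_U$. For $q=2$, this is half the sum-of-squares degree of $\varphi$. In that case, the bounds of Lee, Raghavendra and Steurer (2015) place the exponent of the psd rank between $(D-1)/2$ and $D$. Their pattern matrix contains ours as a submatrix, so the next statement shows that the exponent is $D$.

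**Corollary 2.** *Fix $\varphi\not\equiv0$ and let $D=D(\varphi)$. As $M\to\infty$, the psd rank of the pattern matrix is $O(M^D)$ and $\Omega((M/\log M)^D)$.*

*Proof.* Let $u(\xi)$ list the $O(M^D)$ indicators of assignments to at most $D$ entries of $\xi$. Then $\varphi(\xi[a])=\|K_au(\xi)\|^2$ for suitable matrices $K_a$. The factors $K_a^\top K_a$ and $u(\xi)u(\xi)^\top$ give the upper bound.

For the lower bound, let $D\ge1$. Sums of squares of functions from a fixed linear space on $\Sigma^m$ form a closed cone. So $\varphi$ has positive distance from the functions $\|\sum_{|U|<D}\psi_U\|^2$. In (1), some term with $|U|\ge D$ must therefore have norm bounded below, independently of $M$. Take $p=1+1/\ln M$. Then $\theta=O(\log M/M)$, and (1) gives $r\theta^D=\Omega(1)$. ∎

## 4. Constructing Hard Datasets

We build a dataset whose accuracies contain a pattern matrix. The function $\varphi$ comes from a system of parity equations.

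### 4.1. A System of Parity Equations

Let $\Sigma=\mathbb F_2^k$ and $q=2^k$. A vector in $\Sigma^m$ has $m$ *blocks*. For $\gamma\in\Sigma^m$, write $\chi_\gamma(z)=(-1)^{\langle\gamma,z\rangle}$. Given equations $\langle\alpha_e,z\rangle=c_e$, $e\in\mathcal E$, let $\operatorname{val}(z)$ be the fraction that $z$ satisfies.

**Proposition 2.** *For every integer $h\ge2$, there are integers $k,\ell,m_0$ such that for every $m\ge m_0$ there is a nonempty system of at most $4h^2km$ equations with the following properties.*

*(i) Each $\alpha_e$ has at most $\ell$ nonzero blocks.*

*(ii) $|\operatorname{val}(z)-1/2|\le1/h$ for all $z\in\Sigma^m$.*

*(iii) There is a linear functional $\Lambda$ on real functions on $\Sigma^m$ such that*
$$
\Lambda(1)=1,\qquad|\Lambda(\chi_\gamma)|\le1\ \text{ for all }\gamma,\qquad\Lambda(\operatorname{val})=1-\frac1{2h},
$$
*and $\Lambda(u^2)\ge-\frac1h\,\mathbb E_z\,u(z)^2$ whenever $u$ is a sum of functions that each depend on at most $(1-1/h)m$ blocks.*

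The proof is in Appendix A. It builds on the constructions of Grigoriev (2001) and Schoenebeck (2008). The additional difficulty is that each term of $u$ may involve almost all the blocks. Large blocks are needed for this, since on the Boolean cube squares of degree about $m/2$ already suffice for quadratic problems, see Fawzi, Saunderson and Parrilo (2016). Beck and Impagliazzo (2013) use large alphabets for a similar purpose in proof complexity.

### 4.2. The Dataset

Fix $\varepsilon\in(0,1/4)$ and put $h=\lceil4/\varepsilon\rceil$. Take $k$ and $\ell$ from Proposition 2. Define
$$
M=\big(8hq^2(q+1)\big)^h,\qquad\nu=\lfloor\log_M(F/d)\rfloor,\qquad m=\nu d .
$$
By choosing $C$ large, we may assume that $F/d\ge M^h$ and that $m$ exceeds any required constant depending on $\varepsilon$. Take the system of Proposition 2. Partition $[m]$ into groups $\mathcal B_1,\dots,\mathcal B_d$ of size $\nu$.

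**Features.** There is a feature $(n,a)$ for each $n\in[d]$ and $a\in[M]^{\mathcal B_n}$. We say that it belongs to group $n$. This gives $dM^\nu\le F$ features. The remaining features are identically zero.

**Datapoints.** There is a datapoint $i=(e,\tau,\omega)$ for each equation $e\in\mathcal E$, each mask $\omega\in\mathbb F_2^d$, and each table $\tau\in\mathbb F_2^{m\times M}$ whose $j$th row is zero whenever the block $\alpha_{ej}$ is zero. Its features and label, computed in $\mathbb F_2$, are
$$
x^i_{(n,a)}=\omega_n+\sum_{j\in\mathcal B_n}\tau_{ja_j},\qquad y^i=c_e+\sum_{n=1}^d\omega_n .
$$
By (i), there are at most $4h^2km\cdot2^{\ell M}2^d$ datapoints. This is at most $C\,2^dd\log(F/d)$ for large $C$.

**Subsets.** For $\xi\in\Sigma^{m\times M}$, let $\mathcal J_\xi$ consist of the datapoints $(e,\tau,\omega)$ with $\tau_{jb}=\langle\alpha_{ej},\xi_{jb}\rangle$ for all $j\in[m]$ and $b\in[M]$. It contains exactly one datapoint for each pair $(e,\omega)$.

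Encoding assignments to a group of variables as single objects is standard, see Pătraşcu and Williams (2010). Parity masks are also used by Koch, Strassle and Tan (2023).

For $a\in[M]^m$, let $T_a$ be the tree that tests feature $(n,a_{\mathcal B_n})$ throughout level $n$ and predicts the sum of the $d$ answers.

**Lemma 3.** *For all $a$ and $\xi$, we have $\operatorname{acc}_{\mathcal J_\xi}(T_a)=\operatorname{val}(\xi[a])$ and $\operatorname{opt}(\mathcal J_\xi)\le1/2+1/h$.*

*Proof.* On the datapoint of $\mathcal J_\xi$ indexed by $(e,\omega)$, the tree $T_a$ predicts $\sum_n\omega_n+\langle\alpha_e,\xi[a]\rangle$. This is correct exactly when $\xi[a]$ satisfies equation $e$, which proves the first claim.

Now take any tree. The *surplus* of a leaf is the number of datapoints of $\mathcal J_\xi$ that it classifies correctly minus the number that it misclassifies.

Suppose the path to a leaf tests no feature of some group $n$. Flipping $\omega_n$ preserves the set of datapoints that reach the leaf and flips their labels. The surplus is zero.

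Otherwise, the path tests exactly one feature of each group. These features determine some $a\in[M]^m$. For each $e$, exactly one mask leads to the leaf. The label of that datapoint is $c_e+\langle\alpha_e,\xi[a]\rangle$ plus the sum of the answers on the path. The surplus is therefore $\pm|\mathcal E|(2\operatorname{val}(\xi[a])-1)$, which is at most $2|\mathcal E|/h$ by (ii).

There are at most $2^d$ leaves and $|\mathcal J_\xi|=2^d|\mathcal E|$. So the accuracy is at most $1/2+1/h$. ∎

### 4.3. Proof of Theorem 1

Let $\mathcal Q$ have order $r\le(F/d)^{(1-\varepsilon)d}$. By Lemma 3, it suffices to find $\xi$ with $\operatorname{ub}_{\mathcal Q}(\mathcal J_\xi)>1-\varepsilon$. Suppose there is none.

Put $\varphi=1-\varepsilon-\operatorname{val}$, which takes values in $[0,1]$ by (ii). By Lemmas 1 and 3, the pattern matrix of $\varphi$ has a psd factorization of order at most $r+1$. Since $M^\nu\ge F/(dM)\ge(F/d)^{1-1/h}$,
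$$
r\le(F/d)^{(1-4/h)d}\le M^{(1-3/h)m}.
\tag{8}
$$

Apply Theorem 2 with $p=h/(h-1)$. Then $\theta\le(hq/M)^{1-1/h}\le1$. By the choice of $M$,
$$
4q(q+1)\,\theta^{1-1/h}\le4q(q+1)\Big(\frac{hq}M\Big)^{1-2/h}\le\tfrac12M^{-(1-3/h)}.
\tag{9}
$$

Let $\psi$ be the sum of the $\psi_U$ with $|U|\le(1-1/h)m$. Let $\delta$ be the maximum over $z$ of the norm of the sum of the other terms. There are at most $2^m$ of these. By (1), (8) and (9),
$$
\delta^2q^m\le(r+1)\big(4q(q+1)\theta^{1-1/h}\big)^m\le2^{1-m}.
\tag{10}
$$

In particular $\delta\le1$. Since $\varphi\le1$, the function $R=\varphi-\|\psi\|^2$ satisfies $|R|\le2\delta+\delta^2\le3\delta$. By Cauchy–Schwarz and Parseval, the absolute values of its Fourier coefficients sum to at most $3\delta q^{m/2}$. Hence $|\Lambda(R)|\le3\delta q^{m/2}$.

Applying (iii) to each coordinate of $\psi$ gives $\Lambda(\|\psi\|^2)\ge-(1+3\delta)/h$. By (10), for large $m$,
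$$
\Lambda(\varphi)\ge-\frac1h-6\delta q^{m/2}>-\frac2h .
$$
On the other hand, (iii) gives
$$
\Lambda(\varphi)=-\varepsilon+\frac1{2h}\le-\frac7{2h}.
$$
This is a contradiction. ∎

## A. Proof of Proposition 2

We first choose the equations. We then study a graph on the vectors with many zero blocks, and use it to verify the functional $\Lambda$.

Put $\eta=1/(2h^2)$, and choose $k$ with $q=2^k\ge8/\eta$. Let $\kappa(x)=x\ln(4eh^2k/x)$, which tends to $0$ as $x\to0$. For $0<x\le1$, a set of $4h^2km$ elements has at most $e^{\kappa(x)m}$ subsets of size at most $xm$. Choose positive constants $\sigma<1$, $\mu$ and an integer $\ell$, in this order, such that
$$
\kappa(\sigma)\le\frac\eta4,\qquad\mu\le\frac\sigma{12h},\qquad\kappa(\mu)\le\frac\sigma{24h^2},\qquad e^{-\ell\mu/4}\le\frac\eta8 .
$$
Throughout, $m$ is large in terms of $h$. For a set $S$ of equations, write $\alpha_S=\sum_{e\in S}\alpha_e$ and $c_S=\sum_{e\in S}c_e$.

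### A.1. Choosing the Equations

Draw $4h^2km$ vectors $\alpha_e$. Independently, each block of each vector is *active* with probability $\ell/(4m)$. Active blocks are uniform on $\Sigma$, and the others are zero.

Fix $S$ with $|S|>\mu m$. The blocks of $\alpha_S$ are independent, and each is zero with probability at most $e^{-\ell\mu/4}+1/q\le\eta/4$. By the Chernoff bound, more than $\eta m$ of them are zero with probability at most $(e/4)^{\eta m}\le e^{-\eta m/3}$. A union bound shows that, with probability at least $1-e^{-\eta m/12}$,
$$
\mu m<|S|\le\sigma m\quad\Longrightarrow\quad\alpha_S\text{ has at most }\eta m\text{ zero blocks.}
\tag{11}
$$

By Markov's inequality, each vector has more than $\ell$ nonzero blocks with probability at most $1/4$. So with probability at least $1/2$, at most half of the vectors do. Fix an outcome with this property and (11), and delete those vectors. This gives (i).

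Next take a maximal family of disjoint nonempty sets $S$ with $|S|\le\mu m$ and $\alpha_S=0$. Its union has at most $\mu m$ elements. Otherwise some subfamily would have a union of size in $(\mu m,2\mu m]$ and sum zero, contrary to (11). Delete this union too, and call the remaining index set $\mathcal E$. Then $|\mathcal E|\ge h^2km$. By maximality and (11),
$$
S\subseteq\mathcal E,\quad0<|S|\le\sigma m\quad\Longrightarrow\quad\alpha_S\ne0 .
\tag{12}
$$

Choose the $c_e$ independently and uniformly. By Hoeffding's inequality, (ii) fails with probability at most $2q^me^{-2|\mathcal E|/h^2}\le2^{km+1}e^{-2km}<1$. Fix a choice for which (ii) holds.

### A.2. Vectors with Many Zero Blocks

Let $\mathcal Z\subseteq\Sigma^m$ be the set of vectors with at least $m/h$ zero blocks. Define
$$
\operatorname{dist}(\beta,\beta')=\min\{|S|:S\subseteq\mathcal E,\ \alpha_S=\beta+\beta'\},
$$
with value $\infty$ if no such set exists. This satisfies the triangle inequality.

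**Claim.** *No $2h$ vectors of $\mathcal Z$ have all their pairwise distances in $(\mu m,\sigma m]$.*

By (11), any two such vectors would have at most $\eta m$ zero blocks in common. The union of their sets of zero blocks would then have size at least $2m-\binom{2h}2\eta m>m$. This proves the claim.

Put $s=\sigma m/(12h)$, so that $s\ge\mu m$ and $s\ge1$. Join two vectors of $\mathcal Z$ if their distance is at most $s$. We bound the diameter and size of each connected component of this graph.

*Diameter.* Any two vectors in a component have distance at most $4hs=\sigma m/3$. Suppose instead that a path from $\beta_0$ reaches a larger distance. The distance from $\beta_0$ changes by at most $s$ in each step. So for $j=1,\dots,2h-1$, the path contains a vector $\beta_j$ with
$$
(2j-1)s<\operatorname{dist}(\beta_0,\beta_j)\le2js .
$$
All pairwise distances among $\beta_0,\dots,\beta_{2h-1}$ then lie in $(s,8hs]$, contrary to the claim.

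*Size.* In a component, take a maximal set of vectors with pairwise distances above $\mu m$. By the claim and the diameter bound, it has fewer than $2h$ elements. The balls of radius $\mu m$ around them cover the component. Hence the component has at most $2h\,e^{\kappa(\mu)m}$ elements.

### A.3. The Functional

Put $\rho=1-1/h$, and define
$$
\Lambda(\chi_\gamma)=\begin{cases}(-1)^{c_S}\rho^{|S|}&\text{if }\gamma=\alpha_S\text{ for some }S\subseteq\mathcal E\text{ with }|S|\le s,\\0&\text{otherwise.}\end{cases}
$$
The set $S$ is unique by (12). We have $\Lambda(1)=1$ and $|\Lambda(\chi_\gamma)|\le1$. The indicator that equation $e$ holds is $(1+(-1)^{c_e}\chi_{\alpha_e})/2$. Therefore $\Lambda(\operatorname{val})=(1+\rho)/2=1-1/(2h)$.

Every function $u$ as in (iii) has Fourier support in $\mathcal Z$. By Parseval, it remains to show that the matrix
$$
X=\big(\Lambda(\chi_{\beta+\beta'})\big)_{\beta,\beta'\in\mathcal Z}
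$$
has no eigenvalue below $-1/h$. This matrix is block diagonal, with one block for each component.

Fix a component and a vector $\beta_0$ in it. For each $\beta$ in the component, choose $S_\beta$ with $\alpha_{S_\beta}=\beta+\beta_0$ and $|S_\beta|\le\sigma m/3$. If $\alpha_S=\beta+\beta'$ and $|S|\le s$, then $S\triangle S_\beta\triangle S_{\beta'}$ has sum zero and at most $\sigma m$ elements. By (12), $S=S_\beta\triangle S_{\beta'}$.

The block of $X$ is thus obtained from the matrix
$$
Y_{\beta\beta'}=\prod_{e\in S_\beta\triangle S_{\beta'}}(-1)^{c_e}\rho
$$
by replacing with zero the entries for which $|S_\beta\triangle S_{\beta'}|>s$.

The matrix $Y$ is psd. Indeed, let $t_e\in\{-1,1\}$ be independent random variables with means $(-1)^{c_e}\rho$. Then $Y$ is the matrix of second moments of the products $\prod_{e\in S_\beta}t_e$.

Each replaced entry has absolute value at most $\rho^s\le e^{-\sigma m/(12h^2)}$. By the size bound, the replacement changes the block in operator norm by at most
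$$
2h\,e^{\kappa(\mu)m}\,e^{-\sigma m/(12h^2)}\le2h\,e^{-\sigma m/(24h^2)}.
$$
This is at most $1/h$ for large $m$, which proves (iii). ∎

## B. Proof of Proposition 1

A *state* $\pi$ assigns values to at most $d$ features. There are $\sum_{j\le d}2^j\binom Fj\le(2eF/d)^d$ states.

For each state, introduce variables $w_{\pi0},w_{\pi1}\ge0$ for the two predictions. If $|\pi|<d$, also introduce a variable $b_{\pi f}\ge0$ for each feature $f$ that $\pi$ does not assign. Write $\pi-f$ for the state obtained by removing the value of $f$. Impose
$$
w_{\pi0}+w_{\pi1}+\sum_fb_{\pi f}=\begin{cases}1&\text{if }\pi=\emptyset,\\ \sum_{f\text{ assigned by }\pi}b_{\pi-f,f}&\text{otherwise,}\end{cases}
\qquad\quad g^i=\sum_{\pi\text{ consistent with }x^i}w_{\pi y^i}.
\tag{13}
$$
Each variable $b_{\pi f}$ is determined by the state $\pi\cup\{f=0\}$ and one of its at most $d$ assigned features. So the number of inequalities is at most $(d+2)(2eF/d)^d\le(6eF/d)^d$.

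Repeated tests on a path can be removed from a tree without changing its predictions. Distinct nodes then have distinct states. Recording the action at each node gives a solution of (13) with $g=g(T)$.

Conversely, take a solution of (13) and grow a random tree from the root. At a node with state $\pi$, choose a prediction or a test with probability proportional to the corresponding variable. By induction on $|\pi|$, the expected number of nodes with state $\pi$ equals the right side of the first equation in (13). Hence $w_{\pi y}$ is the expected number of leaves with state $\pi$ and prediction $y$. It follows that $g=\mathbb E\,g(T)$, so $g\in\operatorname{conv}\{g(T)\}$. ∎
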